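# The Computational Cost of Recognition from Scarce Data: Exact Exponents for Monotone Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**—A logarithmic number of edge points on an object's boundary suffices to tell the object from clutter. We ask how much computation it takes to use so little data, and how fast the cost falls when more is available. We answer this for *monotone* procedures, in which an added edge point never lowers an intermediate score. They may use unlimited preprocessing and memory, and they pay only for the scores that the image changes. The task is to decide whether a partly occluded, piecewise analytic planar object is present in an $n\times n$ image of random clutter. The saliency is fixed, and the clutter density is known only up to a fixed margin. Suppose the boundary carries $n^{\gamma+o(1)}$ points, $0\le\gamma<1$, and at least a large multiple of $\log n$. We prove that the necessary and sufficient work is $n^{E+o(1)}$, where $E=\sum_{i=0}^{d-1}\max(0,1-i\gamma)$ and $d$ counts the degrees of freedom of the simplest boundary pieces that occlusion cannot hide altogether. We also find the exponent for unoccluded curves with nondegenerate vertices, and for random libraries of smooth shapes. For such libraries and logarithmic data, the work is essentially linear in the library size.

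**Index Terms**—Object recognition, clutter, Hough transform, indexing, monotone networks, lower bounds, performance analysis.

## 1 INTRODUCTION

A model-based recognition procedure accepts an object instance when enough edge points lie near its boundary. Two resources are involved: the data that make the decision reliable, and the computation that finds the instance.

The first resource is well understood. Following Grimson and Huttenlocher [2], Lindenbaum [1] covered the instances of an object by finitely many regions and bounded the required data by the logarithm of the size of this cover. At fixed saliency and accuracy $1/n$, order $\log n$ boundary points distinguish the object from clutter. A library adds only the logarithm of its size.

The cover itself, however, has on the order of $n^6$ members or more for every object under affine transformations. Must it be searched? Alignment, hashing, coarse-to-fine search, grouping, and indexing all try to avoid doing so. This paper determines how much such methods can save, as a function of the amount of data, as long as they only accumulate positive evidence.

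Earlier work on the cost of recognition mostly concerns particular algorithms or worst-case inputs. Grimson analyzed constrained search in clutter, for one model and for libraries [3], [4]. Breuel studied the time and space used by indexing [5]. Schweitzer and Kulkarni proved NP-completeness of scene interpretation [6], and Khanipov bounded the number of additions in certain discrete Hough transforms [7]. On the constructive side, matching boundary fragments is an old idea [10]. Dictionaries of short strips detect smooth curves in clutter [8], and long straight edges can be found by inspecting part of the image [9].

Our lower bounds use Razborov's method of approximations [11]. The closest results are those of Andreev [12] and Alon and Boppana [13], who bounded the size of monotone circuits that find the graph of a polynomial in a subset of a finite plane, and that of Rossman [14] on cliques in random graphs. From [14] we take the closure under random noise, its analysis by Janson's inequality, and the use of two noise levels. Size bounds for monotone circuits with real values are due to Pudlák [15] and to Haken and Cook [16].

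Size bounds do not answer our question. A data-driven algorithm may keep enormous tables and touch very little of them on a given image. We therefore bound the number of gates that a typical image *activates*, in networks of any size and depth. This measure is a form of energy complexity [17], [18]. We combine the bound with a geometric analysis that matches it at every $0\le\gamma<1$. Within the model of Section 2, the conclusions are as follows.

1. For a piecewise analytic object under occlusion, it is optimal to vote for short arcs that hold about $\log n$ data points each. For a generic shape under affine maps, the work falls from $n^6$ with logarithmic data to $n^{3/2}$ with $\sqrt n$ boundary points (Theorem 1).
2. For a fully visible analytic curve with nondegenerate vertices, it is optimal to take the arc around a vertex. For rigid motions, the vertices are the extrema of curvature (Theorem 9).
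3. For a random library of smooth shapes, it is optimal either to search for every model separately or to ignore the models and search for any smooth arc (Theorem 10).

"Optimal" always means optimal among monotone procedures, up to a factor $n^{o(1)}$. No unproved complexity assumption is used.

Section 2 specifies the model. Section 3 treats one object under occlusion and contains the main argument. Sections 4 and 5 treat vertices and libraries.

## 2 MODELING THE DATA AND THE COMPUTATION

### 2.1 The Data Model

The image domain is the grid $X=\{1/n,2/n,\dots,1\}^2$, and the accuracy is $\Delta=2/n$. The boundary $\partial V$ of the object is a finite union of *pieces* that meet only at endpoints. Each piece is a simple regular arc or closed curve, analytic up to and including its endpoints.

The transformations form a closed subgroup $G$ of the projective group that contains the translations. Examples are the Euclidean, similarity, and affine groups. The permitted poses form a compact set $P\subset G$ with nonempty interior, and each of them maps $\partial V$ into the open unit square. Sets of poses are measured by left Haar measure.

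If $t$ is the pose and $U\subset\partial V$ is the visible part of the boundary, the *instance* $T$ is the set of pixels within distance $\Delta$ of $t(U)$. An image is a random set of pixels, called features, chosen independently. Pixels of $T$ are chosen with probability $q$. All other pixels are chosen with an unknown probability $p'$, where

$$q=k/n,\qquad p=q/s,\qquad (1-\eta)p\le p'\le p .$$

The saliency $s>1$ and the margin $0<\eta<1$ are fixed. In a *clutter image* there is no object, and all pixels have probability $p'$.

This is a discrete version of the mixed model of [1], with at most one object and with some uncertainty about the clutter level. The boundary carries order $k$ features and the image carries order $kn$. We assume throughout that

$$k=n^{\gamma+o(1)},\qquad 0\le\gamma<1,\qquad k\ge C_0\log n, \tag{1}$$

where $C_0$ is a sufficiently large constant. Constants $c,C$ may depend on all the fixed data, but not on $n$ or on the arc length $\ell$ used below. A *$\rho$-random* subset of a set contains each element independently with probability $\rho$.

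### 2.2 The Recognition Procedures

A *monotone network* is a finite acyclic network of real-valued units. Its sources are constants and the indicators of the pixels. Every other unit is a *gate* $g=\Phi_g(h,h')$, where $h,h'$ are earlier units and $\Phi_g$ is any function that is nondecreasing in both arguments. The output unit takes the value 1 (accept) or 0 (reject).

A gate is *active* on an image $S$ if $g(S)>g(\emptyset)$. The *work* on $S$ is the number of active gates. Size, depth, and fan-out are unrestricted, and neither building the network nor reading the image is charged. A *monotone procedure* is a monotone network, possibly chosen at random independently of the image.

Many familiar methods have this form when their thresholds are fixed in advance.

- A Hough transform has a summation tree for every accumulator cell. One vote activates at most one path in a tree.
- Alignment, geometric hashing, and interpretation trees have a unit for every tuple of pixels they might consider, and this unit enables further tests or counters. Tuples absent from the image cost nothing.
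- Coarse-to-fine search enables the test of a pose cell only if its parent passes. Pruned cells cost nothing.

With tables of polynomial size, the work in these encodings exceeds the number of votes and tests by at most a logarithmic factor. Max-sum dynamic programming and networks with nonnegative weights and nondecreasing activations are also included. Subtracting scores, or retaining only the best few candidates, is not. Some such restriction is needed when size is free: with negations, every function of the image can be computed with $O(n^2)$ gates firing [18].

Let $P_{\rm miss}$ be the largest probability of rejection over all permitted instances and clutter levels.

**DEFINITION 1** (exponent). *A task has exponent $E$ if both of the following hold for every $\varepsilon>0$ as $n\to\infty$.*

1. *For every monotone procedure, the probability that a clutter image of level $p$ is rejected with work at most $n^{E-\varepsilon}$ is at most $P_{\rm miss}+o(1)$.*
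2. *Some monotone procedure has miss and false alarm probabilities at most $1/n$, and expected work at most $n^{E+\varepsilon}$, in every permitted scene.*

Condition 1 concerns rejected images, so stopping at the first accepted hypothesis does not evade it. It also applies to procedures that report a pose and an identity together with the decision.

## 3 ANALYSIS OF THE SINGLE OBJECT TASK

### 3.1 The Goal and the Main Result

Let $\Gamma(u)$ be a piece. An element $\xi$ of the Lie algebra of $G$ is a vector field, and it moves the piece in the normal direction at a rate proportional to

$$Q_\xi(u)=\det\big(\Gamma'(u),\,\xi(\Gamma(u))\big).$$

The *dimension* of the piece is the dimension of the space of functions $Q_\xi$. It equals $\dim G$ unless a one-parameter subgroup slides the piece along itself. Let $L_i$ be the total length of the pieces of dimension at most $i$.

Under *occlusion $(\varphi,J)$*, the visible part may be any union of at most $J$ closed arcs that omits at most length $\varphi$ of $\partial V$. Put

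$$E_d(\gamma)=\sum_{i=0}^{d-1}\max(0,\,1-i\gamma).$$

**THEOREM 1.** *Assume (1). Let $L_{d-1}<\varphi<L_d$, and let $J$ be a sufficiently large constant. Then the task of deciding whether $V$ is present, under occlusion $(\varphi,J)$, has exponent $E_d(\gamma)$.*

Such a $d$ exists for all but finitely many $\varphi$ between zero and the perimeter.

**EXAMPLE 1.** For the affine group, the theorem gives the following exponents.

| Boundary pieces | $d$ | $\gamma=0$ | $\gamma=1/10$ | $\gamma=1/4$ | $\gamma=1/2$ |
|---|---|---|---|---|---|
| line segments | 2 | 2 | 1.9 | 1.75 | 1.5 |
| parabolic arcs | 4 | 4 | 3.4 | 2.5 | 1.5 |
| elliptic arcs | 5 | 5 | 4 | 2.5 | 1.5 |
| arcs without continuous symmetry | 6 | 6 | 4.5 | 2.5 | 1.5 |

The formula has a simple reading. An arc must have length about $\ell=1/k$ to hold any data. On such an arc, the $i$th Taylor coefficient matters only to precision $\Delta/\ell^i$. The poses that keep the arc in place therefore have measure about

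$$\psi_d(\ell)=\prod_{i=0}^{d-1}\min(1,\Delta/\ell^i).$$

Note that

$$\psi_d(\ell)=n^{-E_d(\gamma')+o(1)}\quad\text{when }\ell=n^{-\gamma'+o(1)}. \tag{2}$$

Testing about $1/\psi_d$ arcs will turn out to suffice. The main difficulty is to show that no hierarchy of shared or conditional tests does better, and we begin with that.

### 3.2 What a Procedure with Little Work Can Accept

This subsection uses no geometry. Fix $0<\rho<1$, and let $N,N'$ be independent $\rho$-random subsets of $X$. The *weight* of a family $\mathcal A$ of pixel sets is $\sum_{A\in\mathcal A}\rho^{|A|}$, the expected number of its members contained in $N$.

Let $a$ be a nondecreasing real function on the subsets of $X$. A set is *critical* for $a$ if all its proper subsets have strictly smaller value. In particular, the empty set is critical. Every set contains a critical set of the same value. We call $a$ *$w$-local* if all its critical sets have at most $w$ elements.

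We use Janson's inequality [19, Theorem 2.14]. For a family of nonempty sets, of weight $\mu>0$, the probability that $N$ contains none of them is at most $\exp(-\mu^2/2\Sigma)$. Here $\Sigma$ is the sum of $\rho^{|A\cup A'|}$ over ordered pairs of intersecting members, equal pairs included.

**LEMMA 2** (closure). *Let $b$ be $w$-local and let $0<\delta<1/3$. There is a $w$-local function $a\ge b$, taking only values that $b$ takes, such that $\Pr\{a(N)\ne b(N)\}\le n^{6w}\delta$ and, for every $B\subset X$,*

$$\sum_{A\text{ critical for }a}\rho^{|A\setminus B|}\le 2^{|B|}K,\qquad K=2\big(2^{w+1}\ln(1/\delta)\big)^w. \tag{3}$$

**PROOF.** Start with $a=b$. Suppose some $B$ with $|B|\le w$ satisfies

$$\Pr\{a(B\cup N)=a(B)\}<\delta .$$

Let $y$ be the smallest value of $b$ that exceeds $a(B)$, and replace $a(Z)$ by $\max(a(Z),y)$ for all $Z\supset B$. The function remains nondecreasing and $w$-local. Its value at $N$ changes only if $B\subset N$ and $a(N)=a(B)$, which has probability less than $\delta$.

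There are at most $n^{3w}$ sets of size at most $w$, and hence at most $n^{3w}$ values of $b$. So the process stops after at most $n^{6w}$ steps. At the end,

$$\Pr\{a(B\cup N)=a(B)\}\ge\delta\quad\text{whenever }|B|\le w. \tag{4}$$

Let $\mu_j(B)$ be $\rho^j$ times the number of critical sets $A\supset B$ with $|A\setminus B|=j$. Put $\kappa=2^{w+1}\ln(1/\delta)$. We show by induction on $j\le w$ that $\mu_j(B)\le\kappa^j$ for all $B$.

This is clear for $j=0$. Let $j\ge1$ and $\mu_j(B)>0$, and apply Janson's inequality to the sets $A\setminus B$. Grouping the pairs by their nonempty intersection $H$ and using the bound on $\mu_{j-|H|}(B\cup H)$ gives $\Sigma\le\mu_j(B)\,2^j\kappa^{j-1}$. If $N$ contains one of the sets $A\setminus B$, then $a(B\cup N)\ge a(A)>a(B)$. Therefore (4) gives

$$\delta\le\exp\big(-\mu_j(B)/(2^{j+1}\kappa^{j-1})\big),$$

and $\mu_j(B)\le\kappa^j$ follows. Splitting the sum in (3) according to $A\cap B$ and $j$ completes the proof. □

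**LEMMA 3** (main). *Let $w\ge1$ be an integer, $W\ge1$, and $0<\beta<1/2$. Suppose that, with probability at least $2\beta$, a monotone network rejects $N\cup N'$ with work at most $W$. Then there are families $\mathcal A,\mathcal B$ such that every accepted image contains a member of $\mathcal A\cup\mathcal B$, and:*

1. *the members of $\mathcal A$ have between $w+1$ and $2w$ elements, and $\mathcal A$ has weight at most $\Lambda W/\beta^2$;*
2. *the members of $\mathcal B$ have between $1$ and $2w$ elements, and $\mathcal B$ has weight at most $\Lambda$.*

*Here $\Lambda=C_w\ln^{2w}(nW/\rho\beta)$, and $C_w$ depends only on $w$.*

Note that the size of the network does not appear.

**PROOF.** Let $\mathcal G$ be the family of images rejected with work at most $W$. It is closed under taking subsets. Call a set $A$ *viable* if $\Pr\{A\cup N\in\mathcal G\}\ge\beta$. Subsets of viable sets are viable. The hypothesis gives $2\beta\le\Pr\{N'\text{ is viable}\}+\beta$. So a $\rho$-random set is viable with probability at least $\beta$, and $\emptyset$ is viable.

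Put $\tau=\beta\rho^{2w}/2$ and $\delta=\tau^2/(Wn^{12w})$. Every viable $A$ with $|A|\le2w$ satisfies

$$\Pr\{A\subset N,\ N\in\mathcal G\}\ge\beta\rho^{|A|}\ge2\tau. \tag{5}$$

*1) The family $\mathcal B$.* Let $b$ be the indicator of containing a nonviable set of size at most $2w$. Let $a$ be its closure, given by Lemma 2 with $2w$ in place of $w$. Since $\Pr\{b(N)=0\}\ge\beta>n^{12w}\delta$, we have $a(\emptyset)=0$. Let $\mathcal B$ consist of the nonempty critical sets of $a$. Its weight is bounded by (3). If an image contains no member of $\mathcal B$, all its subsets of size at most $2w$ are viable.

*2) Approximating the units.* We attach to each unit $g$ a $w$-local function $a_g$ satisfying (3). For a source, take $a_g=g$. For a gate $g=\Phi_g(h,h')$, put

$$b_g=\Phi_g(a_h,a_{h'}),\qquad b_g^-(Z)=\max\{b_g(A):A\subset Z,\ |A|\le w,\ A\text{ viable}\},$$

and let $a_g$ be the closure of $b_g^-$.

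Every critical set of $b_g$ is the union of a critical set $A_1$ of $a_h$ and a critical set $A_2$ of $a_{h'}$. Thus $b_g$ is $2w$-local, and for $|B|\le2w$,

$$\sum_{A\text{ critical for }b_g}\rho^{|A\setminus B|}\le\sum_{A_1}\rho^{|A_1\setminus B|}\sum_{A_2}\rho^{|A_2\setminus(B\cup A_1)|}\le2^{5w}K^2. \tag{6}$$

Say that an *error* occurs at $g$ if $a_g(N)\ne b_g^-(N)$. Induction along the network gives three facts:

- $a_g(\emptyset)\ge b_g(\emptyset)\ge g(\emptyset)$;
- if no error occurs before $g$, then $b_g(N)\le g(N)$;
- if no error occurs at $g$ either, then $a_g(N)\le g(N)$.

Let $\mathcal C_g$ be the family of nonempty viable critical sets of $b_g$. If $N$ contains a member of $\mathcal C_g$ and no error occurs before $g$, then $g(N)\ge b_g(N)>b_g(\emptyset)\ge g(\emptyset)$. So in that case $g$ is active.

*3) Errors are rare.* Let $\alpha_g=\Pr\{N\in\mathcal G,\ g\text{ is active on }N\}$. Then $\sum_g\alpha_g\le W$. Call $g$ *live* if $\mathcal C_g\ne\emptyset$. At any other gate $b_g^-$ is constant, and no error occurs.

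We claim that $\alpha_g\ge\tau$ for every live gate. Suppose this holds for the live gates before $g$. There are then at most $W/\tau$ of them, so an error occurs before $g$ with probability at most $(W/\tau)n^{6w}\delta\le\tau$. Applying (5) to a member of $\mathcal C_g$ gives $\alpha_g\ge2\tau-\tau$, which proves the claim. The same count now shows that the probability of any error is at most $\tau$.

*4) The family $\mathcal A$.* Let $\mathcal E$ be the event that $N\in\mathcal G$ and no error occurs. Let $H_g$ count the members of $\mathcal C_g$ contained in $N$. By (5) and step 3,

$$\mathbb E[H_g1_{\mathcal E}]\ge\sum_{A\in\mathcal C_g}(\beta\rho^{|A|}-\tau)\ge\tfrac\beta2\,\mathbb EH_g .$$

By (6), $\mathbb EH_g^2\le2^{5w}K^2\,\mathbb EH_g$. Also $\Pr\{\mathcal E,\ H_g>0\}\le\alpha_g$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb EH_g\le2^{5w+2}K^2\alpha_g/\beta^2 .$$

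Let $\mathcal A$ consist of the members of $\bigcup_g\mathcal C_g$ with more than $w$ elements. Summing over $g$ bounds its weight as required.

*5) Accepted images.* Let $Y$ contain no member of $\mathcal A\cup\mathcal B$. For each gate $g$, the set $Y$ contains a critical set of $b_g$ of value $b_g(Y)$. This set is viable by step 1 and is not in $\mathcal A$, so it has at most $w$ elements. Hence $b_g^-(Y)=b_g(Y)$, and by induction $a_g(Y)\ge g(Y)$ for all units.

Suppose the output $f$ accepts $Y$. Then $a_f(A)\ge1$ for some $A\subset Y$ with $|A|\le w$, and $A$ is viable. By (5) and step 3, with positive probability $A\subset N$ and $\mathcal E$ holds. On that event $1\le a_f(N)\le f(N)=0$, a contradiction. □

### 3.3 A Lower Bound for Arbitrary Shapes

Let $\pi$ be a distribution on the permitted instances, and write $\pi(A)=\pi\{T\supset A\}$. The next claim says that the work is large unless some small region overlaps many instances substantially.

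**CLAIM 4.** *Fix $\varepsilon>0$ and $E\ge2\varepsilon$. Put $\theta=n^{-\varepsilon}$ and $r=\lceil\theta/q\rceil$. Suppose that*

$$\pi\{|T\cap R|\ge\theta r\}\le n^{-E}\quad\text{for every set }R\text{ of }r\text{ pixels}. \tag{7}$$

*Then a monotone procedure rejects a clutter image of level $p$ with work at most $W=n^{E-2\varepsilon}$ with probability at most $P_{\rm miss}+o(1)$.*

**PROOF.** Draw $T$ from $\pi$, and let $Y$ be a $q$-random subset of $T$. Then $\Pr\{A\subset Y\}=q^{|A|}\pi(A)$.

*1) Popular sets.* Call $A$ *popular* if $\pi(A)>n^{-E}/\theta$. The empty set is popular, and so is every subset of a popular set. For a popular $A$, let

$$R(A)=\{x:\pi(A\cup\{x\})\ge2\theta\,\pi(A)\}.$$

Suppose $R(A)$ contains a set $R$ of $r$ pixels. Given $T\supset A$, the variable $|T\cap R|\le r$ has mean at least $2\theta r$, so it is at least $\theta r$ with probability at least $\theta$. This contradicts (7). Hence $|R(A)|\le r-1$ and

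$$q\,|R(A)|\le\theta. \tag{8}$$

List a popular set as $x_1,\dots,x_w$, and call step $i$ *surprising* if $x_i\notin R(\{x_1,\dots,x_{i-1}\})$. For large $n$, such a step multiplies $\pi$ by less than $2\theta\le n^{-\varepsilon/2}$. So there are at most $i_0=\lceil2E/\varepsilon\rceil$ surprising steps.

Sum $q^w$ over all such lists, using (8) at the unsurprising steps and $q|X|\le n^2$ at the others. The probability that $Y$ contains a popular set of size $w$ is at most $2^wn^{2i_0}\theta^{w-i_0}$. Fix $w$ so large that this is $o(1)$.

*2) Conditioning on most of the clutter.* Let $S_0$ be a $(1-\eta)p$-random subset of $X$, independent of everything else. Put $\rho=\eta p/2$ and $\beta=1/\ln n$. Fix the network $f$ and the set $S_0$, and consider the network $f_0(Z)=f(S_0\cup Z)$. Its work on $Z$ is at most the work of $f$ on $S_0\cup Z$.

Call $(f,S_0)$ *good* if $f_0$ satisfies the hypothesis of Lemma 3. The set $S_0\cup N\cup N'$ has density at most $p$. By monotonicity, the probability in the claim is therefore at most $\Pr\{\text{good}\}+2\beta$.

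*3) Good pairs miss the object.* For a good pair, take $\mathcal A,\mathcal B$ from Lemma 3. Here $\Lambda=O(\log^{2w}n)$, and $q^{|A|}\le(2s/\eta)^{2w}\rho^{|A|}$ for all their members.

By step 1, $Y$ contains a popular member of $\mathcal A$ with probability $o(1)$. It contains an unpopular member with probability at most

$$(2s/\eta)^{2w}\,\Lambda W\beta^{-2}\,n^{-E}/\theta=n^{-\varepsilon+o(1)}.$$

By (8), $Y$ meets $R(\emptyset)$ with probability at most $\theta$. Every $B\in\mathcal B$ disjoint from $R(\emptyset)$ has $\pi(B)<2\theta$. So $Y$ contains a member of $\mathcal B$ with probability at most $\theta+2\theta(2s/\eta)^{2w}\Lambda=o(1)$.

Thus $f$ rejects $S_0\cup Y$ with probability at least $\Pr\{\text{good}\}-o(1)$. An image of the instance $T$ at clutter level $(1-\eta)p$ can be coupled to be a subset of $S_0\cup Y$. Hence $P_{\rm miss}\ge\Pr\{\text{good}\}-o(1)$. □

For curves we use the following form. A set is *$\ell$-separated* if its points are at mutual distances at least $\ell$.

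**COROLLARY 5.** *Fix $j$, $0<\varepsilon<(1-\gamma)/3$, and $E\ge(j+3)\varepsilon$. Put $\ell=n^{-\gamma-3\varepsilon}$. Suppose that every instance has $O(n\ell)$ pixels in any disc of radius $\ell$, and that $\pi(A)\le n^{-E+o(1)}$ for all $\ell$-separated sets $A$ of $j$ pixels. Then the conclusion of Claim 4 holds with $W=n^{E-(j+3)\varepsilon}$.*

**PROOF.** Let $|R|=r$, and draw $j$ independent uniform pixels from $R$. We have $\theta r\ge\theta^2/q=n^{1-\gamma-2\varepsilon+o(1)}$, which is of larger order than $n\ell$. So if $|T\cap R|\ge\theta r$, the drawn pixels lie in $T$ and are $\ell$-separated with probability at least $(\theta/2)^j$. Averaging over $T$ gives

$$\pi\{|T\cap R|\ge\theta r\}\le(2/\theta)^jn^{-E+o(1)}\le n^{-E+(j+1)\varepsilon}.$$

Now apply Claim 4. □

The condition on discs holds in all our applications. By compactness, each transformed boundary is a union of boundedly many graphs of bounded slope.

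### 3.4 The Poses Consistent with a Few Points

Consider a piece $\Gamma$ near a parameter $u_0$ and a pose $t_0$. After exchanging the image axes if necessary, $t\Gamma$ is locally a graph $y=F(x;t)$. Let $x_0$ be the abscissa of $t_0\Gamma(u_0)$, and let $u(x;t)$ be the parameter of the point with abscissa $x$. Put

$$z_i(t)=\partial_x^iF(x_0;t)/i! .$$

Differentiating the graph equation gives

$$\frac{d}{d\epsilon}F(x;t\exp\epsilon\xi)\Big|_{\epsilon=0}=\omega(x;t)\,Q_\xi(u(x;t)), \tag{9}$$

where $\omega$ is the Jacobian determinant of $t$ divided by the first component of $(t\Gamma)'$. It is nonzero and independent of $\xi$. So the functions in (9) have the same orders of vanishing as the $Q_\xi$.

Call a point *ordinary* if the Wronskian of a basis of the $Q_\xi$ is nonzero there. By analyticity, all but finitely many points of a piece are ordinary. At an ordinary point of a piece of dimension $d$, no nonzero $Q_\xi$ vanishes to order $d$. This has two consequences.

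**(O1)** The map $t\mapsto(z_0,\dots,z_{d-1})$ has rank $d$ at $t_0$.

**(O2)** If we complete this map to local coordinates $(z,v)$ on $G$, then $F$ does not depend on $v$.

Indeed, for $t$ near $t_0$, a derivative of $F$ in $v$ is a function of the form (9) that vanishes to order $d$ at an ordinary point. It is therefore zero.

The definitions of $F$ and $z_i$ make sense for any smooth family of regular curves. We state the next lemma in that generality for use in Section 5.

**LEMMA 6.** *Let $\Gamma(u;t)$ be a smooth family of regular curves, defined near a compact set $U\times P$. Suppose that $t\mapsto(z_0,\dots,z_{d-1})$ has rank $d$ at every point of $U\times P$. Then there are $j$ and $C$ with the following property. If $C\Delta\le\ell\le1$ and $A$ is an $\ell$-separated set of at least $j$ points, the set of $t\in P$ for which all of $A$ is within $\Delta$ of $\Gamma(U;t)$ has measure at most $C\psi_d(\ell)$.*

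*The constants are uniform over any further smooth parameter that ranges in a compact set on which the rank condition holds.*

**PROOF.** Fix $(u_0,t_0)$, and complete $z_0,\dots,z_{d-1}$ to coordinates $(z,v)$. For distinct nodes $x_1,\dots,x_{d+1}$ near $x_0$, let $\zeta_i(t)$ be the divided difference of $F(\cdot\,;t)$ at $x_1,\dots,x_{i+1}$.

By the Hermite–Genocchi formula, $\zeta_i$ is an average of $\partial_x^iF/i!$ over the interval spanned by the nodes. So $\zeta_i\to z_i$, together with its derivatives in $t$, as the nodes approach $x_0$. Hence there are neighborhoods of $x_0$ and $t_0$ such that, for all nodes in the first, the map $t\mapsto(\zeta_0,\dots,\zeta_{d-1},v)$ is injective on the second, with bounded image and Jacobian bounded away from zero.

Choose a box $I_0\times P_0$ around $(u_0,t_0)$ whose parameters $t$ and curve abscissas lie well inside these neighborhoods. Cover $U\times P$ by finitely many such boxes, say $m$, and put $j=md+1$. If there is a further parameter, include it in the boxes. We may assume $|A|=j$.

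Suppose all of $A$ is within $\Delta$ of $\Gamma(U;t)$. Then for some box with $t\in P_0$, there are $d+1$ points $(x_l,y_l)$ of $A$ within $\Delta$ of $\Gamma(I_0;t)$. The slopes are bounded and $\ell\ge C\Delta$. So the $x_l$ are $c\ell$-separated, and $|F(x_l;t)-y_l|\le C\Delta$.

It follows that $\zeta_i(t)$ is within $C\Delta/\ell^i$ of the corresponding divided difference of the $y_l$, which does not depend on $t$. For a given box and given points, the parameters $t$ satisfying these conditions for all $i<d$ have measure at most $C\psi_d(\ell)$. There are boundedly many choices of box and points. □

### 3.5 Voting for Fragments

A *dictionary at scale $\ell$* for a set of instances is a family of pixel sets, called *fragments*, such that every instance contains a fragment. Each fragment must have between $cn\ell$ and $Cn\ell$ pixels. A member of the cover in [1] encloses an instance, whereas a fragment lies inside it and may be much shorter.

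**LEMMA 7.** *Let $I$ be an open arc in a piece of dimension $d$. There is $\ell_0>0$ such that, for $\Delta\le\ell\le\ell_0$, the instances in which $I$ is visible have a dictionary at scale $\ell$ of size $O(\log n/\psi_d(\ell))$.*

**PROOF.** Use the coordinates of (O2) at an ordinary point of $I$ and at the identity pose $e$. Let $\sigma$ be the graph of $F(\cdot\,;e)$ over $|x-x_0|\le\ell$. For a small constant $\lambda$, let $\Omega$ be the set of $g\in G$ in this coordinate neighborhood with

$$|z_i(g)-z_i(e)|\le\lambda\min(1,\Delta/\ell^i)\quad(i<d),\qquad |v(g)-v(e)|\le\lambda .$$

Both $\Omega$ and $\Omega^{-1}$ have measure at least $c\,\psi_d(\ell)$. By (O2), the $d$th derivative of $F(\cdot\,;g)-F(\cdot\,;e)$ is $O(\lambda\Delta/\ell^{d-1})$ for $g\in\Omega$. Taylor's formula then shows that $\sigma$ lies within $O(\lambda\Delta)$ of $g(I)$.

Let $P^+$ be a compact neighborhood of $P$ whose poses keep the object inside the open square. Choose $\lambda$ so small that, for $t\in P$ and $t'\in t\Omega^{-1}$, we have $t'\in P^+$ and $t'\sigma$ lies within $\Delta/4$ of $t(I)$. This is possible because $t=t'g$ with $g\in\Omega$, and the poses are uniformly Lipschitz near $\partial V$.

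Choose $n^{O(1)}$ poses in $P$ such that every pose of $P$ agrees with one of them on $\partial V$ to within $\Delta/4$. For each chosen $t$, a uniform pose from $P^+$ falls in $t\Omega^{-1}$ with probability at least $c\,\psi_d(\ell)$. By a union bound, some list of $O(\log n/\psi_d(\ell))$ poses $t'$ meets all these sets. For each $t'$ in the list, take as a fragment the pixels within $\Delta/2$ of $t'\sigma$. □

**LEMMA 8.** *Fix $C_2$, and let $\ell=C_1(\log n)/k$ with $C_1$ sufficiently large. Let $\mathcal D$ be a dictionary at scale $\ell$ for the permitted instances, with $|\mathcal D|\le n^{C_2}$. Then some monotone network has miss and false alarm probabilities at most $1/n$, and expected work $O(|\mathcal D|\log^2n)$, in every permitted scene.*

**PROOF.** Accept if some fragment $R$ contains at least $(p+q)|R|/2$ features. The expected count is at most $p|R|$ in a clutter image, and is $q|R|=sp|R|$ if $R\subset T$. Since $p|R|\ge cC_1\log n$, Chernoff's bound and a union bound give the error estimates.

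Compute the counts and the final disjunction by balanced trees. A fragment holds $O(\log n)$ features on average, and each activates $O(\log n)$ gates on behalf of that fragment. □

This procedure is an ordinary voting algorithm. With a table from pixels to fragments, its running time is bounded by the number of features plus the number of votes, up to a constant factor.

**PROOF** (of Theorem 1). For the lower bound, hide all pieces of dimension less than $d$. Also hide small neighborhoods of the endpoints and nonordinary points of the remaining pieces. This is permitted because $L_{d-1}<\varphi$ and $J$ is large. Let $\pi$ be given by this visible part and a uniform pose in $P$.

By (O1), Lemma 6 applies. With $\ell=n^{-\gamma-3\varepsilon}$, it gives $\pi(A)\le n^{-E_d(\gamma+3\varepsilon)+o(1)}$ for $\ell$-separated sets of $j$ pixels. The number $j$ does not depend on $\varepsilon$, and $E_d$ is continuous. So Corollary 5, with $\varepsilon$ arbitrarily small, gives condition 1 of Definition 1.

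For the upper bound, every visible part meets the pieces of dimension at most $d$ in boundedly many arcs, of total length at least $L_d-\varphi>0$. It therefore contains one of finitely many fixed open arcs in these pieces. Take the union of their dictionaries from Lemma 7 at scale $\ell=C_1(\log n)/k$. This scale is at most $\ell_0$ when $C_0$ is large. The union has size $O(\log n/\psi_d(\ell))$, so Lemma 8 and (2) give condition 2. □

## 4 UNOCCLUDED OBJECTS AND THEIR VERTICES

The lower bound above hid the nonordinary points. This was necessary, because they make the task cheaper when they are known to be visible.

Consider a piece of dimension $d=\dim G$. If a basis of the $Q_\xi$ has vanishing orders $\nu_0<\dots<\nu_{d-1}$ at a point, its Wronskian vanishes there to order $\sum_i(\nu_i-i)$. At a simple zero, the orders are therefore $0,\dots,d-2,d$. Let $\xi_0$ be the field, unique up to scale, for which $Q_{\xi_0}$ has order $d$. We call the point a *simple vertex* if $\xi_0$ does not vanish at it.

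**THEOREM 9.** *Assume (1). Let $\partial V$ be a fully visible closed analytic curve of dimension $d=\dim G$, all of whose nonordinary points are simple vertices. If there is no vertex, the task has exponent $E_d(\gamma)$. Otherwise, it has exponent*

$$E_d^*(\gamma)=E_{d-1}(\gamma)+\max\Big(0,\ 1-d\gamma,\ \frac{1-(d-1)\gamma}{2}\Big).$$

We have $E_d^*(\gamma)<E_d(\gamma)$ exactly when $0<\gamma<1/(d-1)$.

**PROOF.** Without vertices, the proof of Theorem 1 applies with nothing hidden. Otherwise, put

$$h=\min\big(1,\ \Delta/\ell^d,\ (\Delta/\ell^{d-1})^{1/2}\big),\qquad\psi^*(\ell)=h\,\psi_{d-1}(\ell)\ge\psi_d(\ell).$$

Relation (2) holds with $\psi^*$ and $E_d^*$ in place of $\psi_d$ and $E_d$. It therefore suffices to prove Lemma 6 for the whole curve, and Lemma 7 for an arc around a vertex, with $\psi^*$ in place of $\psi_d$.

*1) Local structure.* Work at a vertex $u_0$ and any pose $t_0$. By (9) and the vanishing orders, $(z_0,\dots,z_{d-2},z_d)$ are local coordinates on $G$. Also by (9), the Jacobian of $(z_0,\dots,z_{d-1})$ is a nonvanishing factor times the Wronskian at $u(x_0;t)$. The same is then true of $\partial z_{d-1}/\partial z_d$.

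At $t_0$, the direction $\partial/\partial z_d$ keeps $z_0,\dots,z_{d-2}$ fixed, so it is a multiple of $\xi_0$. At the vertex, $\xi_0$ is a nonzero tangent vector of the curve. Hence $u(x_0;t)$ has nonzero derivative in this direction. The zero of the Wronskian is simple, so at $t_0$

$$\frac{\partial z_{d-1}}{\partial z_d}=0,\qquad\frac{\partial^2z_{d-1}}{\partial z_d^2}\ne0. \tag{10}$$

*2) Lemma 6.* Boxes around ordinary points contribute at most $C\psi_d\le C\psi^*$. In a box around a vertex, use $(\zeta_0,\dots,\zeta_{d-2},\zeta_d)$ as coordinates. The $\zeta_i$ are close to the $z_i$ in $C^2$. So the box can be chosen so that its poses lie in a coordinate cube on which $|\partial^2\zeta_{d-1}/\partial\zeta_d^2|\ge c$, for all choices of nodes.

The $d+1$ points confine each $\zeta_i$, $i\le d$, to an interval of length $C\Delta/\ell^i$. Fix $\zeta_0,\dots,\zeta_{d-2}$. A function on an interval whose second derivative is at least $c$ in absolute value stays in a range of length $y$ only on a set of measure $O(\sqrt y)$. So the admissible values of $\zeta_d$ have measure $O(h)$. Integrating over the other coordinates gives $C\psi^*$.

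*3) Lemma 7.* Center $\sigma$ at the vertex, and define $\Omega$ by

$$|z_i(g)-z_i(e)|\le\lambda\min(1,\Delta/\ell^i)\quad(i\le d-2),\qquad|z_d(g)-z_d(e)|\le\lambda h .$$

Its measure is at least $c\,\psi^*$. By (10), for $g\in\Omega$,

$$|z_{d-1}(g)-z_{d-1}(e)|=O(\lambda\Delta/\ell^{d-2}+\lambda^2h^2)=O(\lambda\Delta/\ell^{d-1}).$$

All coordinates of $g$ are within $\lambda\Delta/\ell^d$ of those of $e$, so the $d$th derivative of $F(\cdot\,;g)-F(\cdot\,;e)$ is $O(\lambda\Delta/\ell^d)$. Taylor's formula again puts $\sigma$ within $O(\lambda\Delta)$ of $g(I)$. The rest of the proof is unchanged. □

**EXAMPLE 2.** For rigid motions, write the curve as $y=f(x)$ with $f(0)=f'(0)=0$. The $Q_\xi$ are spanned by $1$, $f'$, and $x+ff'$. Their Wronskian at $0$ is $-f'''(0)$, which is minus the derivative of the curvature. The field $\xi_0$ is the rotation about the center of curvature, or the translation along the tangent if the curvature is zero. So simple vertices are exactly the nondegenerate extrema of curvature.

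A fully visible noncircular ellipse therefore has exponent

$$\max\big(3-4\gamma,\ \tfrac52-2\gamma,\ 2-\gamma\big).$$

Allowing an arbitrarily small fixed amount of occlusion raises this to $\max(3-3\gamma,\ 2-\gamma)$. This is a computational counterpart of Attneave's observation that curvature extrema are especially informative [20].

## 5 FROM ONE OBJECT TO A LIBRARY

We now ask whether any one of $M$ objects is present. The answer depends on how much the objects have in common, and we consider libraries drawn at random.

Let $f$ be analytic on $[-1,1]$, with a graph that has dimension $d=\dim G$ and only ordinary points. An object is the graph of

$$f(u)+\sum_{i=0}^{D-1}a_iu^i,$$

where $\mathbf a=(a_i)$ is uniform in a fixed cube around the origin. The cube is small enough that every object has these two properties and stays inside the image for all $t\in P$. The library consists of $M=\lceil n^\mu\rceil$ independent objects, where $\mu\ge0$ is fixed. There is no occlusion, and the procedure may depend on the library in any way. Put $E_\infty(\gamma)=\sum_{i\ge0}\max(0,1-i\gamma)$, so that $E_\infty(0)=\infty$.

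**THEOREM 10.** *Assume (1). Let $D\ge1/\gamma$ if $\gamma>0$, and $D\ge\mu+d$ if $\gamma=0$. For each $\varepsilon>0$, with probability $1-o(1)$ over the library, both conditions of Definition 1 hold with*

$$E=\min\big(\mu+E_d(\gamma),\ E_\infty(\gamma)\big).$$

**PROOF.** *1) Upper bounds.* The constants in Lemma 7 are uniform in $\mathbf a$. The union of the $M$ dictionaries, with Lemma 8, gives the exponent $\mu+E_d(\gamma)$.

For $\gamma>0$, we also use a dictionary of polynomial arcs, as in [8]. Take $\ell=C_1(\log n)/k$ and an integer $D'>1/\gamma$, so that $\ell^{D'}=o(\Delta)$. By compactness, every transformed object contains a graph, over an interval of length at least $c$ on one of the axes, whose first $D'$ derivatives are uniformly bounded. This interval contains $[x_0-\ell,x_0+\ell]$ for one of boundedly many fixed points $x_0$.

For $i<D'$, round the $i$th Taylor coefficient at $x_0$ toward zero to a multiple of $\Delta/(4D'\ell^i)$. The resulting polynomial is within $\Delta/2$ of the graph on $[x_0-\ell,x_0+\ell]$. Take as a fragment the pixels within $\Delta/2$ of this polynomial arc. Only $O(1/\psi_{D'}(\ell))=n^{E_\infty(\gamma)+o(1)}$ fragments arise, and Lemma 8 applies.

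*2) Lower bound.* Let $\pi$ be given by a uniform member of the library and a uniform pose. Put $\ell=n^{-\gamma-3\varepsilon'}$ with $\varepsilon'$ small. For a set $A$, let $m_{\mathbf a}(A)$ be the fraction of poses for which the instance of object $\mathbf a$ contains $A$.

We apply Lemma 6 twice. First use the parameter $t$, uniformly in $\mathbf a$. Then use the parameter $(t,\mathbf a)$. In the second case, the computation behind (9) gives $\partial F/\partial a_i=\omega\,u^i$, so $(z_0,\dots,z_{D-1})$ has rank $D$. We obtain a number $j$, independent of $\varepsilon'$, such that every $\ell$-separated set $A$ of $j$ pixels satisfies

$$m_{\mathbf a}(A)\le C\psi_d(\ell)\ \text{ for all }\mathbf a,\qquad\mathbb E_{\mathbf a}\,m_{\mathbf a}(A)\le C\psi_D(\ell).$$

By Chernoff's bound, a sum of independent variables in $[0,1]$ exceeds $y$ with probability at most $2^{-y}$, provided $y$ is at least six times its mean. Apply this to the $M$ variables $m_{\mathbf a}(A)/(C\psi_d(\ell))$, and take a union bound over the at most $n^{2j}$ sets $A$. With probability at least $1-1/n$, all of these sets satisfy

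$$\pi(A)\le C\Big(\psi_D(\ell)+\frac{\psi_d(\ell)\log n}{M}\Big).$$

Corollary 5 and (2), with $\varepsilon'$ sufficiently small, give condition 1 with the exponent $\min(E_D(\gamma),\mu+E_d(\gamma))$. This equals $E$ by the choice of $D$. □

With logarithmic data and affine transformations, the work is therefore $Mn^{6+o(1)}$. The data requirement grows only logarithmically with the library [1], but no monotone indexing scheme saves a polynomial factor over testing every object in every pose. At the other end, $E_\infty(\gamma)=E_d(\gamma)$ for $\gamma\ge1/d$. In that range, knowing the shape does not lower the exponent at all.

## 6 DISCUSSION

The two resources of recognition are governed by different covers. The sufficient amount of data is controlled by the logarithm of the number of regions needed to enclose the instances. In the settings treated here, the work of a monotone procedure is the number of short fragments needed so that every instance contains one. Extra data help by making the fragments shorter.

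Symmetry also plays opposite roles for the two resources. In [1], self-similarity increases the data needed for localization. Here, a piece that slides along itself, or nearly does so at a vertex, lowers the work needed to notice the object.

The results have definite limits. They are asymptotic and determine exponents only. The upper bounds decide presence, and do not cover the later cost of computing an accurate pose or separating similar objects. The lower bounds use the margin in the clutter level, although the proof of Claim 4 needs only $s/\eta=n^{o(1)}$. It does not give the exponent when the saliency grows like a power of $n$. That is the natural regime for features that carry accurate slope or curvature, and it remains open.

Finally, we prove nothing about nonmonotone algorithms. The theorems do show what a faster method would require in this model: no arrangement of voting, hashing, or pruning by fixed thresholds on positive evidence can improve the exponents, however much memory it uses. Whether subtraction or competition between hypotheses can improve them with tables of polynomial size is an open question.
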